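# Bounds for codes with no distance divisible by a given modulus

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $\alpha_m(n)$ be the maximum size of a binary code of length $n$ in which no distance between distinct words is divisible by $m$. We prove that $\alpha_m(n)\le 2^{O(n^{1-c})}$ for every fixed $m$, with $c=c(m)>0$. The same bound holds for matching vector families in $\mathbb Z_m^n$ and for set systems with restricted intersections modulo $m$. For general $m$, the best previous bound known to us was $2^{O(n/\log n)}$. We obtain a similar power saving in the approximate duality problem. The proofs use the polynomial Freiman–Ruzsa theorem, and are modelled on a sum of squares certificate for $m=4$. In that case we determine the order of every fixed level of the Lasserre hierarchy: level $k$ has value $\Theta(2^{n/2k})$, whereas $\alpha_4(n)=\Theta(n)$. For every $m\ge3$, every fixed level is exponential in $n$.

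**Keywords** Binary code · Stability number · Semidefinite programming · Matching vector family · Approximate duality

**Mathematics Subject Classification** 94B65 · 05D05 · 90C22 · 11B30

## 1 Introduction

Fix an integer $m\ge2$. Let $\mathcal G_m(n)$ be the graph on $\{0,1\}^n$ in which two distinct words are adjacent when their Hamming distance is divisible by $m$. We study its stability number $\alpha_m(n)$.

The standard upper bounds for codes are those of Delsarte [9] and Schrijver [21]. Laurent [17] placed them in Lasserre's hierarchy $\ell^{(k)}$ [16], and introduced a refinement $\ell_+$ of Schrijver's bound. She also showed that each fixed level can be computed in time polynomial in $n$. That argument uses only the symmetries of the cube, so it applies to any set of forbidden distances. It leaves open how good the levels are when $n$ is large. For the orthogonality graph, numerical values were given in [8]. For generalized Johnson graphs, the order of the first level was found in [18].

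For $\mathcal G_m(n)$ there is a second question, because the order of the stability number itself is unknown. If $m/\gcd(m,2)$ is a prime power, then $\alpha_m(n)$ is polynomially bounded, by the Frankl–Wilson theorem [12] applied to each weight. For all other $m\ge3$, starting with $m=12$, the set systems of Grolmusz [14] give codes of superpolynomial size.

Both problems, for codes and for set systems, are instances of the following one. A *matching vector family* in $\mathbb Z_m^n$ is a list of pairs $(u_i,v_i)\in\mathbb Z_m^n\times\mathbb Z_m^n$ such that $\langle u_i,v_j\rangle=0$ if and only if $i=j$. Let $\mathrm{MV}(m,n)$ be the largest size of such a family. This parameter governs the length of the locally decodable codes studied in [10]. Bhowmick, Dvir and Lovett [5] proved $\mathrm{MV}(m,n)\le2^{O(n/\log n)}$ for fixed $m$, assuming the polynomial Freiman–Ruzsa conjecture. That conjecture has since been proved by Gowers, Green, Manners and Tao [13]. Stronger bounds are known when the inner products take at most three values [2], but we know of none in general.

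Our main result (Theorem 5) is that, for every fixed $m$, there is a constant $c>0$ such that
$$\mathrm{MV}(m,n)\le 2^{O(n^{1-c})},\qquad\text{and hence}\qquad \alpha_m(n)\le2^{O(n^{1-c})}.$$
The same method gives a power saving in the approximate duality problem of Ben-Sasson and Ron-Zewi [4] (Theorem 6). It improves the exponent $n/\log n$ obtained by Ben-Sasson, Lovett and Ron-Zewi [3].

The starting point is an analysis of the hierarchy, given in Sect. 3. For fixed $k$ we show
$$\ell^{(k)}(\mathcal G_4(n))=\Theta(2^{n/2k}),\qquad \ell_+(\mathcal G_4(n))=\Theta(2^{n/2}).$$
So on this family the refinement of Schrijver's bound has the order of Delsarte's bound, while every new level lowers the exponent. For $k=1$ this is essentially the known theta number of the symplectic graphs [20]. We also show that $\ell^{(k)}(\mathcal G_m(n))$ is exponential for every $m\ge3$ and fixed $k$. In particular, no fixed level can prove the main result.

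The certificate at level $k$ applies the spectral bound to sums of $k$ code words. It works because, for $m=4$, these sums are essentially distinct. For general $m$ the sums may collide often. In Sect. 4 we first pass to a subfamily that is not concentrated on any coset of a subgroup. We then show that each doubling of the number of summands multiplies the entropy rate by a constant factor, *simultaneously in every quotient group*, until the rate is close to 1. The arguments in [3, 5] extract a subgroup from one step of small doubling in a chain of sumsets, and this saves only a logarithm.

Several ingredients are borrowed. Lemma 1 is a standard step in the flattening method of Bourgain and Gamburd [7]. Passing from a bilinear character sum to iterated sums is the idea behind Bourgain's extractor [6]. The density increment of Lemma 5 is classical, and our notion of spreadness is close to that of Kelley and Meka [15]. The polynomial Freiman–Ruzsa theorem was used to force entropy growth, in a different setting, in [1]. The moments in Sect. 3.1 are of the type introduced by Feige and Krauthgamer [11] and analysed for random graphs in [19].

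*Some notation* Logarithms are in base 2. We write $|x|$ for the Hamming weight and $\|\cdot\|$ for the spectral norm. For $a\in\mathbb Z_m$ set $e(a):=\exp(2\pi ia/m)$. The norms $\|\cdot\|_1$ and $\|\cdot\|_2$ refer to counting measure. An *$m$-torsion group* is a finite abelian group $G$ with $mG=0$. If $\mu$ is a probability measure on $G$ and $U$ is a subgroup, then $\mu_U$ is the image of $\mu$ in $G/U$, and $\mu^{*s}$ is the $s$-fold convolution of $\mu$. Implied constants depend only on $k$ in Sect. 3, and only on $m$ in Sects. 2.2 and 4.

## 2 Preliminaries

### 2.1 The semidefinite bounds

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a graph, and let $y=(y_S)$ be indexed by the subsets of $\mathcal V$ of size at most $2k$. Set $M_k(y):=(y_{S\cup T})_{|S|,|T|\le k}$ and
$$\ell^{(k)}(\mathcal G):=\max\Big\{\sum_{x\in\mathcal V}y_{\{x\}}\ \Big|\ M_k(y)\succeq0,\ y_\emptyset=1,\ y_S=0\ (S\in\mathcal E)\Big\}.$$
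Feasibility forces $y_S=0$ whenever $S$ contains an edge [17, Sect. 3.1]. The bound $\ell^{(k)}_+\le\ell^{(k)}$ is obtained by adding the constraints
$$0\le y_T\le y_S\qquad(S\subseteq T).\tag{1}$$

The bound $\ell_+$ has the same objective and linear constraints, but uses only sets of size at most 3. By [17, (23)–(25)], its semidefinite constraints are, for each $r\in\mathcal V$,
$$B_r:=(y_{\{i,j,r\}})_{i,j}\succeq0,\qquad 
\tilde C_r:=\begin{pmatrix}1-y_{\{r\}}&(y_{\{j\}}-y_{\{j,r\}})_j\\ (y_{\{i\}}-y_{\{i,r\}})_i&(y_{\{i,j\}}-y_{\{i,j,r\}})_{i,j}\end{pmatrix}\succeq0.\tag{2}$$
We have $\alpha(\mathcal G)\le\ell_+(\mathcal G)\le\ell^{(1)}(\mathcal G)$.

### 2.2 Measures that grow slowly under convolution

For a finite subset $A$ of an abelian group, let $E(A)$ be the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. We use two known results.

**Theorem 1** (Balog–Szemerédi–Gowers; see [22, Sect. 2.5]) *There is an absolute constant $C_0$ with the following property. If $K\ge2$ and $E(A)\ge|A|^3/K$, then some $A'\subseteq A$ satisfies $|A'|\ge K^{-C_0}|A|$ and $|A'+A'|\le K^{C_0}|A'|$.*

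**Theorem 2** (Polynomial Freiman–Ruzsa theorem [13]) *Let $A$ be a nonempty subset of an $m$-torsion group with $|A+A|\le K|A|$. Then $A$ is covered by at most $(2K)^{O(m^3)}$ cosets of a subgroup $U$ with $|U|\le|A|$.*

We need them in a form that applies to measures.

**Lemma 1** *There is a constant $C=C(m)\ge1$ with the following property. Let $\nu$ be a probability measure on an $m$-torsion group, let $L\ge2$, and suppose that $\|\nu*\nu\|_2^2\ge\|\nu\|_2^2/L$. Then there are a subgroup $U$ and a point $x$ with*
$$|U|\le L^C\|\nu\|_2^{-2},\qquad \nu(x+U)\ge L^{-C}.$$

*Proof* Set $p:=\|\nu\|_2^2$, $\Lambda:=64L$ and $A:=\{x\mid p/\Lambda\le\nu(x)\le\Lambda p\}$. Then $|A|\le\Lambda/p$. Write $\nu=\nu_0+\nu_1+\nu_2$, where $\nu_0$ is the restriction of $\nu$ to $A$, $\nu_1$ carries the values above $\Lambda p$, and $\nu_2$ carries those below $p/\Lambda$. We have $\|\nu_1\|_1\le1/\Lambda$ and $\|\nu_2\|_2^2\le p/\Lambda$. By Young's inequality,
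$$\|\nu*\nu-\nu_0*\nu_0\|_2=\|(\nu_1+\nu_2)*(\nu+\nu_0)\|_2\le4\sqrt{p/\Lambda}=\tfrac12\sqrt{p/L}.$$
Hence $(\Lambda p)^4E(A)\ge\|\nu_0*\nu_0\|_2^2\ge p/(4L)$, that is,
$$E(A)\ge\frac{p^{-3}}{4L\Lambda^4}\ge\frac{|A|^3}{4L\Lambda^7}.$$
As $E(A)\le|A|^3$, the first inequality also gives $|A|\ge L^{-O(1)}/p$.

By Theorems 1 and 2, there is a subgroup $U$ with $|U|\le|A|\le\Lambda/p$ which has a coset containing at least $L^{-O(1)}|A|$ points of $A$. Each of these points has mass at least $p/\Lambda$, so the coset has mass at least $L^{-O(1)}$. □

## 3 Semidefinite bounds for the graphs $\mathcal G_m(n)$

**Theorem 3** *Let $k\ge1$ be fixed.*

(i) *For every $m\ge3$ we have $\ell^{(k)}_+(\mathcal G_m(n))=\Omega\big((4/3)^{n/2k}\big)$.*

(ii) *Both $\ell^{(k)}(\mathcal G_4(n))$ and $\ell^{(k)}_+(\mathcal G_4(n))$ are $\Theta(2^{n/2k})$. Moreover, $\ell_+(\mathcal G_4(n))=\Theta(2^{n/2})$.*

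For comparison, $n\le\alpha_4(n)\le2n+4$. The lower bound comes from the unit vectors. For the upper bound, split a code by the parity of the weight, and translate each part so that it contains $0$. The other words of a part then have even weight and pairwise odd inner products. Their Gram matrix over $\mathbb F_2$ is $J-I$, which has corank at most one, so there are at most $n+1$ of them.

### 3.1 Constructing feasible solutions

**Lemma 2** *Let $\mathcal G$ have $N$ nodes. Let $h$ be a symmetric matrix with entries in $[-1,1]$ and $\|h\|\le\lambda$, such that $h(x,x')=-1$ whenever $x,x'$ are equal or adjacent. Then*
$$\ell_+(\mathcal G)\ge\frac{N}{10\lambda},\qquad \ell^{(k)}_+(\mathcal G)\ge c_k\Big(\frac N\lambda\Big)^{1/k},$$
*where $c_k>0$ depends only on $k$.*

*Proof* Note that $\lambda\ge1$. Set $g:=1+h$ entrywise. For $p>0$ define
$$y_S:=p^{|S|}\prod_{\{x,x'\}\subseteq S}g(x,x'),$$
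the product being over pairs of distinct nodes. The objective value is $M:=pN$, and the edge constraints hold. For $x\notin S$ we have $0\le y_{S\cup\{x\}}\le2^{|S|}p\,y_S$. So (1) holds for both choices of $p$ below.

*The bound $\ell_+$.* Take $p:=1/(10\lambda)$ and fix $r$. Let $h'$ be $h$ with row and column $r$ deleted. Let $w:=(h(r,i))_{i\ne r}$ and $D:=\mathrm{diag}(g(r,i))_{i\ne r}$, so that $\|w\|_2\le\lambda$ and $0\preceq D\preceq2I$. The Schur complement of the entry $(r,r)$ in $B_r$ is
$$p^2D^{1/2}\big(I+pD^{1/2}h'D^{1/2}\big)D^{1/2}\succeq0.$$
In $\tilde C_r$, row and column $r$ vanish, and the Schur complement of the corner entry is
$$p\Big(I-pD+ph'-p^2Dh'D-\frac{p^2}{1-p}ww^{\mathrm T}\Big)\succeq0.$$
In both cases the terms added to $I$ have total norm below 1. This proves (2).

*The bound $\ell_+^{(k)}$.* Choose $p$ so that $M=c_k(N/\lambda)^{1/k}$, with $c_k\le4^{-k}$ to be fixed later. We may assume $M\ge1$, since $\ell_+^{(k)}\ge1$.

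Let $\mathcal S:=\{S\mid|S|\le k,\ y_S>0\}$. This family is closed under taking subsets, and the rows of $M_k(y)$ outside $\mathcal S$ vanish. Given $f\in\mathbb R^{\mathcal S}$, set $\varphi_S:=f_Sy_S$, extended by zero outside $\mathcal S$. Grouping the pairs $S,T$ according to $R=S\cap T$ gives
$$f^{\mathrm T}M_k(y)f=\sum_{R\in\mathcal S}\frac1{y_R}\sum_{A,B\subseteq\mathcal V\setminus R}\varphi_{R\cup A}\,\varphi_{R\cup B}\prod_{x\in A,\,x'\in B}(1+h(x,x')).\tag{3}$$
We need not require $A\cap B=\emptyset$, because $1+h(x,x)=0$.

Expand the product in (3). Its constant term contributes
$$\Phi:=\sum_{R\in\mathcal S}\psi_R^2/y_R,\qquad\text{where }\psi_R:=\sum_{S\supseteq R}\varphi_S.$$
By Möbius inversion, $\varphi_S=\sum_{T\supseteq S}(-1)^{|T\setminus S|}\psi_T$, with $T$ ranging over $\mathcal S$. Over the same range, $\sum_{T\supseteq S}y_T=O(M^{k-|S|}y_S)$. The Cauchy–Schwarz inequality therefore gives
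$$\sum_{S\in\mathcal S,\ |S|=j}\varphi_S^2/y_S=O(M^{k-j}\Phi)\qquad(0\le j\le k).\tag{4}$$

Now order the elements of $A$ and $B$. Each of the $O(1)$ remaining terms is described by sizes $a,b\ge1$ and a nonempty set $P\subseteq[a]\times[b]$. Its kernel is $\prod_{(i,j)\in P}h(x_i,x'_j)$.

This $N^a\times N^b$ matrix has norm at most $\lambda N^{(a+b)/2-1}$. Indeed, choose $(i,j)\in P$ and fix all variables other than $x_i,x_j'$. The resulting block is $h$ multiplied on both sides by diagonal contractions, and the blocks form an $N^{a-1}\times N^{b-1}$ array.

Set $w_{R,a}:=\sum\varphi_S^2/y_S$, summed over $S\in\mathcal S$ with $S\supseteq R$ and $|S\setminus R|=a$. For these sets $y_S=O(p^ay_R)$. So the term under consideration is at most
$$O\Big(\frac\lambda N\Big)\sum_R(M^aw_{R,a})^{1/2}(M^bw_{R,b})^{1/2}$$
in absolute value. By (4), $\sum_RM^aw_{R,a}=O(M^k\Phi)$, and likewise for $b$. Hence the remaining terms add up to $O(\lambda M^k\Phi/N)=O(c_k^k\Phi)$. For $c_k$ small enough, (3) is nonnegative. □

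To apply the lemma to $\mathcal G_m(n)$ with $m\ge3$, choose an integer $a$ with $1/6\le a/m\le1/3$. Set $\omega:=e(a)$ and $h(x,x'):=-\mathrm{Re}\,\omega^{|x+x'|}$, where the addition is in $\mathbb F_2^n$. Up to sign, $h$ is the real part of $\left(\begin{smallmatrix}1&\omega\\ \omega&1\end{smallmatrix}\right)^{\otimes n}$. Therefore
$$\|h\|\le\max(|1+\omega|,|1-\omega|)^n\le3^{n/2}.$$
For $m=4$ we have $\omega=i$ and $\|h\|\le2^{n/2}$. This proves all the lower bounds in Theorem 3.

### 3.2 A certificate based on sums of $k$ words

It remains to show that $\ell^{(k)}(\mathcal G_4(n))=O(2^{n/2k})$. The case $k=1$ then also gives the upper bound on $\ell_+$.

The graph is the disjoint union of two isomorphic graphs, on the words of even and of odd weight. So it suffices to treat the even words. We compute with variables $z_x$ subject to $z_x^2=z_x$, and to $z_xz_{x'}=0$ for adjacent $x,x'$. Write $z_S:=\prod_{x\in S}z_x$ and $Z:=\sum_xz_x$, so that $\sum_{|S|=j}z_S=\binom Zj$. A feasible $y$ defines a linear functional $\mathcal L(z_S):=y_S$ on polynomials of degree at most $2k$, and $\mathcal L$ is nonnegative on squares.

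For even words set $q(x):=(-1)^{|x|/2}$ and
$$\chi(x,x'):=(-1)^{|x+x'|/2}=q(x)q(x')(-1)^{\langle x,x'\rangle}.$$
On a stable set, $\chi(x,x')$ equals $1$ if $x=x'$ and $-1$ otherwise. Let $\sigma(S):=\sum_{x\in S}x\in\mathbb F_2^n$ and $q(S):=\prod_{x\in S}q(x)$. For $u\in\mathbb F_2^n$ and an integer $j\ge0$, define
$$F_{j,u}:=\sum_{|S|=k,\ \sigma(S)=u}q(S)^jz_S.$$

Suppose that $S\ne T$ are $k$-sets with $S\cup T$ stable and $\sigma(S)=\sigma(T)$. Then $W:=S\Delta T$ has even size and sum zero. For $x\in W$ this gives $q(W)=\prod_{x'\in W}\chi(x,x')=-1$, so $q(S)q(T)=-1$. The cross terms therefore cancel in
$$\sum_uF_{0,u}^2+\sum_uF_{1,u}^2=2\binom Zk.\tag{5}$$

Next, for any two $k$-sets with $S\cup T$ stable,
$$q(S)^kq(T)^k(-1)^{\langle\sigma(S),\sigma(T)\rangle}=\prod_{x\in S,\,x'\in T}\chi(x,x')=(-1)^{k-|S\cap T|}.$$
Consequently
$$(-1)^k\sum_{u,v}(-1)^{\langle u,v\rangle}F_{k,u}F_{k,v}=\sum_{j=0}^k\frac{(-1)^j(2k-j)!}{j!\,(k-j)!^2}\binom Z{2k-j}=:P(Z).$$
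The matrix $((-1)^{\langle u,v\rangle})$ has norm $2^{n/2}$, and $F_{k,u}$ equals $F_{0,u}$ or $F_{1,u}$ according to the parity of $k$. With (5), we obtain $\mathcal L(Q(Z))\le0$, where
$$Q(Z):=k!^2\Big(P(Z)-2^{n/2+1}\binom Zk\Big).$$

Set $t:=2^{n/2k}$. The polynomial $s\mapsto t^{-2k}Q(ts)$ is monic of degree $2k$, and its coefficients are bounded in terms of $k$. So there is a constant $C_k$ such that $t^{-2k}Q(ts)-s+C_k\ge0$ for all real $s$. A nonnegative univariate polynomial is a sum of squares. Substituting $s=Z/t$ and applying $\mathcal L$ gives $\mathcal L(Z)\le C_kt$. This completes the proof of Theorem 3. □

## 4 A power saving for every fixed modulus

Identity (5) says that sums of $k$ code words do not collide, up to a factor 2. We now prove a substitute which holds for any measure that is not concentrated on cosets.

### 4.1 Convolutions of spread measures

Let $0<\rho\le1$ and $\kappa\ge0$. Call a probability measure $\mu$ on $G$ *$(\rho,\kappa)$-spread* if
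$$\|\mu_U\|_2^2\le2^\kappa\,[G:U]^{-\rho}\qquad\text{for every subgroup }U\text{ of }G.$$
Call it *$\rho$-spread* if this holds with $\kappa=0$. The property passes to images in quotient groups, and is preserved when $\rho$ is decreased.

**Lemma 3** *Let $\gamma:=1/(3C)$, with $C$ as in Lemma 1. If $\mu$ is $(\rho,\kappa)$-spread on an $m$-torsion group $G$, then $\mu*\mu$ is $(\rho+\gamma\rho(1-\rho),\,2\kappa+1)$-spread.*

*Proof* Fix a quotient $Q$ of $G$, and let $\nu$ be the image of $\mu$ in $Q$. The image of $\mu*\mu$ is $\nu*\nu$. Write
$$|Q|=2^q,\qquad\|\nu\|_2^2=2^{-b},\qquad\|\nu*\nu\|_2^2=2^{-b-d}.$$
Then $d\ge0$ by Young's inequality, and $b\ge\rho q-\kappa$ by assumption.

Apply Lemma 1 with $L=2^{d+1}$. It gives a subgroup $U$ of $Q$ with
$$\log[Q:U]\ge q-b-C(d+1),\qquad\|\nu_U\|_2^2\ge2^{-2C(d+1)}.$$
Since $\nu$ is $(\rho,\kappa)$-spread, it follows that
$$2C(d+1)\ge\rho\big(q-b-C(d+1)\big)-\kappa.$$
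As $\rho\le1$, this yields $d\ge\gamma\rho(q-b)-\gamma\kappa-1$. Therefore
$$b+d\ \ge\ (1-\gamma\rho)\,b+\gamma\rho q-\gamma\kappa-1\ \ge\ \big(\rho+\gamma\rho(1-\rho)\big)q-2\kappa-1.$$
This holds for every quotient $Q$, as required. □

The conclusion of Lemma 3 has the same form as its hypothesis, so the lemma can be iterated.

**Lemma 4** *There is a constant $B=B(m)$ with the following property. For every $0<\rho\le1/2$ there is an even integer $s$ with $2\le s\le\rho^{-B}$ such that*
$$\|\mu^{*s}\|_2^2\le2^s|G|^{-3/4}$$
*for every $\rho$-spread measure $\mu$ on an $m$-torsion group $G$.*

*Proof* Set $\rho_j:=\min\{3/4,(1+\gamma/4)^j\rho\}$. By Lemma 3 and induction, $\mu^{*2^j}$ is $(\rho_j,2^j-1)$-spread. Let $j$ be the first index with $\rho_j=3/4$. Then $1\le j\le B\log(1/\rho)$, where $B:=1+1/\log(1+\gamma/4)$. Take $s:=2^j$ and $U=\{0\}$ in the definition of spreadness. □

### 4.2 Bilinear character sums

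Let $G,G'$ be $m$-torsion groups, and let $\beta:G\times G'\to\mathbb Z_m$ be additive in each variable. Denote by $K\subseteq G$ and $K'\subseteq G'$ its left and right kernels. The induced pairing of $G/K$ with $G'/K'$ is nondegenerate. So these two groups have the same order, denoted $R(\beta)$, and the maps $e(\beta(\cdot,w))$ for $w\in G'/K'$ are exactly the characters of $G/K$.

**Theorem 4** *Let $0<\rho\le1/2$. Let $X\in G$ and $Y\in G'$ be independent, with $\rho$-spread distributions. Then, for all functions $f,f'$ with values in the unit disc,*
$$\big|\mathbb E\,f(X)f'(Y)\,e(\beta(X,Y))\big|\le2\,R(\beta)^{-\rho^{2B}/4}.$$

*Proof* Denote the left-hand side by $\delta$, and set $R:=R(\beta)$. Let $\mu,\mu'$ be the laws of $X,Y$, and let $s$ be as in Lemma 4. Set $\hat\mu(w):=\mathbb E\,e(\beta(X,w))$. Let $W:=Y_1-Y_2+\dots+Y_{s-1}-Y_s$, where the $Y_i$ are independent copies of $Y$. Using Jensen's inequality and then expanding the $s$th power,
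$$\delta^s\le\mathbb E_X\big|\mathbb E_Yf'(Y)e(\beta(X,Y))\big|^s\le\mathbb E\,|\hat\mu(W)|.$$

Let $\tau$ be the law of $W$ modulo $K'$. By the Jensen and Cauchy–Schwarz inequalities,
$$\delta^{s^2}\le\mathbb E\,|\hat\mu(W)|^s\le\|\tau\|_2\Big(\sum_{w\in G'/K'}|\hat\mu(w)|^{2s}\Big)^{1/2}.$$
The Fourier coefficients of $\tau$ and of $(\mu'_{K'})^{*s}$ have the same absolute values. So Parseval's identity and Lemma 4 give
$$\|\tau\|_2^2=\|(\mu'_{K'})^{*s}\|_2^2\le2^sR^{-3/4},\qquad\sum_w|\hat\mu(w)|^{2s}=R\,\|(\mu_K)^{*s}\|_2^2\le2^sR^{1/4}.$$
Hence $\delta^{s^2}\le2^sR^{-1/4}$. Thus $\delta\le2R^{-1/(4s^2)}$, and we conclude using $s\le\rho^{-B}$. □

Every set has a large part to which Theorem 4 applies.

**Lemma 5** *Let $F$ be a nonempty subset of a finite abelian group $G$, and let $0<\rho\le1$. There is a coset $x_0+H$ such that $F_1:=F\cap(x_0+H)$ has size at least $|G|^{-\rho}|F|$, and the uniform distribution on $F_1-x_0$ is $\rho$-spread on $H$.*

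*Proof* Choose the coset that maximizes $|F\cap(x_0+H)|\,|H|^{-\rho}$. Comparison with $G$ itself gives the size bound. For a subgroup $U$ of $H$, maximality shows that each coset of $U$ contains at most a fraction $[H:U]^{-\rho}$ of $F_1$. The sum of the squares of these fractions is then at most $[H:U]^{-\rho}$. □

### 4.3 Matching vector families and codes

**Theorem 5** *For every fixed $m\ge2$ there is a constant $c=c(m)>0$ such that $\mathrm{MV}(m,n)\le2^{O(n^{1-c})}$.*

*Proof* Set $G:=\mathbb Z_m^n\times\mathbb Z_m^n$ and $\beta((u,v),(u',v')):=\langle u,v'\rangle$. A matching vector family is a set $F\subseteq G$ such that, for $x,y\in F$, we have $\beta(x,y)=0$ exactly when $x=y$.

Let $0<\rho\le1/2$, and take $x_0$, $H$ and $F_1$ from Lemma 5. Thus $|F_1|\ge m^{-2\rho n}|F|$. We shall find a large subset of $F_1$ on which each character $e(a\beta)$ is either constant or almost unbiased.

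*Step 1: separating the characters.* For $S\subseteq\mathbb Z_m$ define the subgroup
$$K_S:=\{h\in H\mid a\beta(h,h')=0\text{ for all }a\in S,\ h'\in H\}.$$
Set $\Lambda:=4\rho^{-2B}(4+3\log m)$, and start with $S:=\{0\}$ and $t:=1$. As long as some $a\notin S$ satisfies $\log[H:K_{\{a\}}]\le\Lambda t$, replace $S$ by the subgroup generated by $S$ and $a$, and replace $t$ by $(\Lambda+1)t$.

Each such step replaces $K_S$ by $K_S\cap K_{\{a\}}$, so the inequality $\log[H:K_S]\le t$ is maintained. Each step also at least doubles $|S|$, so there are at most $\log m$ steps. At the end we have $1\le t\le(\Lambda+1)^{\log m}$ and
$$[H:K_S]\le2^t,\qquad[H:K_{\{a\}}]>2^{\Lambda t}\quad(a\notin S).\tag{6}$$

*Step 2: the characters in $S$.* The subgroup $K:=\{h\in K_S\mid\beta(h,x_0)=0\}$ has index at most $m2^t$ in $H$. Let $F_2$ be a largest intersection of $F_1$ with a coset of $K$. Then
$$\theta:=|F_2|/|F_1|\ge1/(m2^t).$$
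For $x,y\in F_2$ and $a\in S$ we have $x-y\in K$ and $y-x_0\in H$. Hence
$$a\beta(x,y)=a\beta(y,y)+a\beta(x-y,x_0)+a\beta(x-y,y-x_0)=0.\tag{7}$$

*Step 3: the other characters.* Let $a\notin S$. For $h,h'\in H$, the value $e(a\beta(x_0+h,x_0+h'))$ equals $e(a\beta(h,h'))$ times a unimodular function of $h$ and a unimodular function of $h'$.

Apply Theorem 4 to the restriction of $a\beta$ to $H\times H$, with $X,Y$ uniform on $F_1-x_0$. Let $f,f'$ be the two unimodular functions multiplied by the indicator of $F_2-x_0$. By (6) and the choice of $\Lambda$,
$$\Big|\mathop{\mathbb E}_{x,y\in F_2}e(a\beta(x,y))\Big|\le2\theta^{-2}\,2^{-t(4+3\log m)}\le2\cdot4^{-t}\,m^{2-3t}\le\frac1{2m}.\tag{8}$$

*Step 4: counting zeros.* By (7), (8) and the orthogonality of characters,
$$\frac1{|F_2|}=\Pr_{x,y\in F_2}[\beta(x,y)=0]=\frac1m\sum_{a\in\mathbb Z_m}\mathop{\mathbb E}_{x,y\in F_2}e(a\beta(x,y))\ge\frac1m\Big(|S|-\frac12\Big)\ge\frac1{2m}.$$
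So $|F_2|\le2m$, and therefore $|F|\le2m^2\,2^t\,m^{2\rho n}$. That is,
$$\log|F|=O\big(\rho n+\rho^{-2B\log m}\big).$$
Now take $c:=1/(1+2B\log m)$ and $\rho:=n^{-c}/2$. □

**Corollary 1** *Let $m\ge2$ be fixed, and let $c$ be as in Theorem 5.*

(i) *We have $\alpha_m(n)\le2^{O(n^{1-c})}$.*

(ii) *Suppose that all members of a family of subsets of $\{1,\dots,n\}$ have size congruent to $r$ modulo $m$, and that no intersection of two distinct members does. Then the family has at most $2^{O(n^{1-c})}$ members.*

(iii) *If a matching vector family in $\mathbb Z_m^n$ has size $K\ge2$, then $m^n\ge\exp\big(\Omega((\log K)^{1+c})\big)$.*

*Proof* For (i), associate with a word $x$ the vectors $u_x:=(x,|x|,1)$ and $v_x:=(-2x,1,|x|)$ in $\mathbb Z_m^{n+2}$. Then $\langle u_x,v_{x'}\rangle$ is the distance between $x$ and $x'$, modulo $m$. For (ii), use $u_x:=(x,1)$ and $v_x:=(x,-r)$, where $x$ is the incidence vector of a member. Part (iii) follows from Theorem 5 and the inequality $1/(1-c)\ge1+c$. □

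In (iii), $K$ is the message length and $m^n$ is the block length of the associated matching vector code [10]. The results of [5, 13] give the weaker bound $m^n\ge K^{\Omega(\log\log K)}$.

### 4.4 Approximate duality

**Theorem 6** *For every fixed $m\ge2$ there is a constant $c'=c'(m)>0$ with the following property. Let $P,Q\subseteq\mathbb Z_m^n$ be nonempty, let $0<\delta\le1/2$, and suppose that*
$$\Big|\mathop{\mathbb E}_{x\in P,\,y\in Q}e(\langle x,y\rangle)\Big|\ge\delta.$$
*Then there are $P'\subseteq P$ and $Q'\subseteq Q$ such that $\langle x,y\rangle$ is constant on $P'\times Q'$ and*
$$\frac{|P'|}{|P|},\ \frac{|Q'|}{|Q|}\ \ge\ 2^{-O\left(n^{1-c'}(\log1/\delta)^{c'}\right)}.$$

*Proof* Set $l:=\log(1/\delta)$ and $c':=1/(2B+1)$. If $l>n$, we may take singletons. Otherwise set $\rho:=\frac12(l/n)^{c'}$.

Apply Lemma 5 repeatedly to remove pieces from $P$, until at most $\delta|P|/4$ points remain. Each piece has size at least $\delta m^{-\rho n}|P|/4$. Do the same for $Q$. Pairs involving a leftover point contribute at most $\delta/2$ to the average. So there are pieces $P_1\subseteq x_0+H$ and $Q_1\subseteq y_0+H'$ on whose product the average has absolute value at least $\delta/2$.

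Let $R$ be the index in $H$ of the left kernel of the inner product on $H\times H'$. As in Step 3 above, the terms involving $x_0$ and $y_0$ can be absorbed into $f$ and $f'$. Theorem 4 then gives $\log R\le4\rho^{-2B}(l+2)$.

The subgroup
$$K:=\{h\in H\mid\langle h,y\rangle=0\text{ for all }y\in y_0+H'\}$$
has index at most $mR$ in $H$. Let $P'$ be a largest intersection of $P_1$ with a coset $x_1+K$. Let $Q'$ be a largest subset of $Q_1$ on which $\langle x_1,y\rangle$ is constant. On $P'\times Q'$ we have $\langle x,y\rangle=\langle x_1,y\rangle$, which is constant. Both densities are at least $2^{-O(l+\rho n+\rho^{-2B}l)}$, and this is the claimed bound. □

For $m=2$ and $\delta\ge2^{-\sqrt n}$, Theorem 6 gives density $2^{-O(n^{1-c'/2})}$, compared with $2^{-O(n/\log n)}$ in [3].

### 4.5 Some remarks on the exponents

The constants $c$ and $c'$ are small, and we have not tried to optimize them. Even for constant $\delta$, the exponent $1-c'$ in Theorem 6 cannot be lowered below $1/2$. This is shown by the binary vectors whose weight is a small multiple of $\sqrt n$; see [3]. For matching vector families, the construction in [14] is only quasi-polynomial, so a large gap remains.

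Theorem 5 is not obtained from the hierarchy, since Lemma 5 chooses a subgroup that depends on the code. By Theorem 3(i), the exponent $\limsup_n\frac1n\log\ell^{(k)}(\mathcal G_m(n))$ is at least a constant times $1/k$. By Theorem 3(ii), it equals $1/(2k)$ when $m=4$. We do not know whether it tends to zero with $k$ for every $m$.

## References

1. Abbe, E., Sandon, C., Shashkov, V., Viazovska, M.: Polynomial Freiman–Ruzsa, Reed–Muller codes and Shannon capacity. Preprint (2024)
2. Aggarwal, D., Dutta, P., Li, Z., Obremski, M., Saraogi, S.: Improved lower bounds for 3-query matching vector codes. In: Proc. ITCS (2025)
3. Ben-Sasson, E., Lovett, S., Ron-Zewi, N.: An additive combinatorics approach relating rank to communication complexity. J. ACM **61** (2014)
4. Ben-Sasson, E., Ron-Zewi, N.: From affine to two-source extractors via approximate duality. SIAM J. Comput. **44** (2015)
5. Bhowmick, A., Dvir, Z., Lovett, S.: New bounds for matching vector families. SIAM J. Comput. **43** (2014)
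6. Bourgain, J.: More on the sum-product phenomenon in prime fields and its applications. Int. J. Number Theory **1** (2005)
7. Bourgain, J., Gamburd, A.: Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. Ann. Math. **167** (2008)
8. De Klerk, E., Pasechnik, D.: A note on the stability number of an orthogonality graph. Eur. J. Combin. **28** (2007)
9. Delsarte, P.: An algebraic approach to the association schemes of coding theory. Philips Res. Rep. Suppl. **10** (1973)
10. Dvir, Z., Gopalan, P., Yekhanin, S.: Matching vector codes. SIAM J. Comput. **40** (2011)
11. Feige, U., Krauthgamer, R.: The probable value of the Lovász–Schrijver relaxations for maximum independent set. SIAM J. Comput. **32** (2003)
12. Frankl, P., Wilson, R.M.: Intersection theorems with geometric consequences. Combinatorica **1** (1981)
13. Gowers, W.T., Green, B., Manners, F., Tao, T.: Marton's conjecture in abelian groups with bounded torsion. arXiv:2404.02244 (2024)
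14. Grolmusz, V.: Superpolynomial size set-systems with restricted intersections mod 6 and explicit Ramsey graphs. Combinatorica **20** (2000)
15. Kelley, Z., Meka, R.: Strong bounds for 3-progressions. In: Proc. FOCS (2023)
16. Lasserre, J.B.: An explicit exact SDP relaxation for nonlinear 0–1 programs. Lecture Notes in Computer Science **2081** (2001)
17. Laurent, M.: Strengthened semidefinite programming bounds for codes. Math. Program., Ser. B **109**, 239–261 (2007)
18. Linz, W.: $L$-systems and the Lovász number. arXiv:2402.05818 (2024)
19. Meka, R., Potechin, A., Wigderson, A.: Sum-of-squares lower bounds for planted clique. In: Proc. STOC (2015)
20. Peeters, R.: Orthogonal representations over finite fields and the chromatic number of graphs. Combinatorica **16** (1996)
21. Schrijver, A.: New code upper bounds from the Terwilliger algebra and semidefinite programming. IEEE Trans. Inform. Theory **51**, 2859–2866 (2005)
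22. Tao, T., Vu, V.: Additive Combinatorics. Cambridge University Press (2006)
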